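\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\un}{\mathbf{e}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{A Classification of Linearly Solvable General-Sum Stochastic Differential Games with Drift Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a change of the value variables linearizes the coupled Hamilton-Jacobi-Bellman (HJB) equations of an $N$-player drift-controlled game, for all state costs. We assume smooth control costs, strictly convex in each player's own control, with invertible first-order conditions, and a common diffusion matrix satisfying a H\"ormander-type condition. Linearization is then possible if and only if the control costs are cross-log-likelihoods with values in an $N$-dimensional commutative algebra. The games of Tomar and Tanaka correspond to the algebra $\R^N$. For $N\ge3$ every commutative associative unital algebra occurs, and for every $N$ there are examples in which all players steer one state. For bounded path costs, uniformly regular control costs and BMO strategies, there is at most one Nash equilibrium, and one exists for all such path costs exactly when the algebra does not map onto $\mathbb C$. In that case, with additive noise, smooth Lipschitz data and zero nominal input, $M$ sampled paths give an expected Nash gap $O(1/M)$, uniformly in the state dimension.
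\end{abstract}

\section{Introduction}

Feedback Nash equilibria of stochastic differential games are described by systems of nonlinear HJB equations, which seldom have explicit solutions. Markovian systems of quadratic growth are solvable under structural conditions \cite{XZ}. With path-dependent costs, equilibria may fail to exist \cite{FdR}, and they may fail to be unique even when two players steer one Brownian state at quadratic cost \cite{Wang}. It is therefore useful to know which games reduce to linear equations.

For one decision maker, a Kullback-Leibler (KL) control cost gives such a reduction \cite{Kappen,Todorov}. The method has been carried over to zero-sum games \cite{DT,Patil}, and to multi-team and general-sum games in discrete time \cite{PT,Soper}. The closest work is that of Tomar and Tanaka \cite{TT}. In their continuous-time general-sum game each player steers its own team, and the players are coupled by cross-log-likelihood costs with a constant nonsingular weight matrix. Their main result \cite[Thm.~2]{TT} is that a multivariate Cole-Hopf transformation turns the HJB system into $N$ scalar linear equations. This is a sufficient condition. It leaves open whether other costs, other transformations, or a state shared by the players can also lead to linear equations.

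Several of our tools come from other fields. The transformation of \cite{TT} has a counterpart for coupled KPZ equations \cite{EK,FH}, whose decoupling is studied in \cite{FFSV}. Algebra-valued Cole-Hopf substitutions are well known for Burgers systems \cite{Svin,DMH}, and general symmetry criteria for linearization go back to \cite{KB}. A quadratic gradient term can be read as a connection \cite{Darling}, and the associativity condition below is the flatness of that connection. These works do not address which linearizable systems arise from a Nash game.

This paper extends \cite[Thm.~2]{TT} to a necessary and sufficient condition. Under the nondegeneracy Assumptions \ref{ass:cost} and \ref{ass:noise}, the linearly solvable games are the cross-log-likelihood games over a commutative algebra (Theorem~\ref{thm:main}). For the dynamics of \cite{TT} and regular costs, the class does not grow even if the transformation may depend on the state cost and use any finite number of unknowns. Among quadratic costs with scalar weights on these dynamics, the games of \cite{TT} are exactly the solvable ones without three-player terms. They are thus the only such games for two players, whereas for three or more players every algebra occurs. Shared-state examples exist for every $N$ (Theorem~\ref{thm:games}). For bounded path costs and uniformly regular control costs, we prove uniqueness among BMO strategies and a sharp existence criterion (Theorem~\ref{thm:path}). When this criterion holds, we also prove a dimension-free sampling bound for additive noise, smooth Lipschitz data and zero nominal input (Theorem~\ref{thm:mc}).

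Section~\ref{sec:form} sets up the games and defines linear solvability. Section~\ref{sec:main} gives the classification. Section~\ref{sec:path} recovers the equilibrium from path integrals, and Section~\ref{sec:ex} works out two examples.

\section{Problem Formulation}\label{sec:form}

There are $N$ players and a horizon $[0,T]$. The state $x_t\in\R^n$ starts at a fixed $x_0$ and obeys
\begin{equation}\label{eq:dyn}
dx_t=f(x_t)\,dt+g(x_t)\,dv_t ,
\end{equation}
where $v_t\in\R^m$ and $f,g$ are smooth and globally Lipschitz. Let $R$ be the measure under which $v$ is a standard Wiener process, and let $(\F_t)$ be the augmented filtration of $v$. Player $i$ chooses $u^i_t\in\R^m$ as a function of the past. For a matrix $u\in\R^{N\times m}$ we write $u^i$ for its rows, $u_k$ for its columns and $|u|$ for its Euclidean norm. Operator norms are written $\|\cdot\|$, and $[y]^i$ is the $i$th coordinate of $y\in\R^N$.

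Player $i$ evaluates its cost under the measure $P^i$ for which
\begin{equation}\label{eq:input}
dv_t=b^i(u_t)\,dt+dw^i_t,\qquad b^i(u)=\sum_j\rho_{ij}u^j,
\end{equation}
with $w^i$ a Wiener process. Here $\rho$ is a constant matrix with $\rho_{ii}=1$. The \emph{team model} $\rho=I$ is that of \cite{TT}. The \emph{shared-state model} $\rho_{ij}\equiv1$ is the classical one in which all players steer the same state. Player $i$ minimizes
\begin{equation}\label{eq:cost}
\mathcal J^i(u)=\E_{P^i}\Big[\xi^i+\int_0^T\ell^i(t,x_t,u_t)\,dt\Big].
\end{equation}
Until Section~\ref{sec:path} the vector of path costs is
\begin{equation}\label{eq:markov}
\xi=\int_0^TC(t,x_t)\,dt+\Psi(x_T)\in\R^N .
\end{equation}
The control costs of \cite[Thm.~1]{TT} are
\begin{equation}\label{eq:TT}
\ell^i=\sum_j\alpha_{ij}\Big((u^j-\bar u^j)\cdot u^i-\tfrac12|u^j|^2+\tfrac12|\bar u^j|^2\Big),
\end{equation}
with nominal policies $\bar u^j(t,x)$ and a constant nonsingular matrix $\alpha$ with $\alpha_{ii}>0$. We allow general costs and keep only the analogues of the last two conditions.

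\begin{ass}\label{ass:cost}
Each $\ell^i$ is smooth and $\nabla^2_{u^iu^i}\ell^i\succ0$. For each $(t,x)$, the map $u\mapsto\hat p(t,x,u)$ with rows $\hat p^i=-\nabla_{u^i}\ell^i$ is a diffeomorphism of $\R^{N\times m}$. Its inverse is denoted by $\hat u(t,x,p)$.
\end{ass}

This assumption is in force throughout. We call the costs \emph{regular} at $(t,x)$ if there is $\kappa$ such that, for all $i$, $u$ and $p$,
\begin{equation}\label{eq:reg}
\begin{gathered}
|\ell^i(t,x,0)|+|\nabla_u\ell^i(t,x,0)|+\|\nabla^2_{uu}\ell^i\|\le\kappa,\\
\|\nabla_p\hat u\|\le\kappa,\qquad \nabla^2_{u^iu^i}\ell^i\succeq\kappa^{-1}I .
\end{gathered}
\end{equation}
They are \emph{uniformly regular} if one $\kappa$ serves for all $(t,x)$. Costs that are quadratic in $u$ are regular at every point.

The profile $\hat u(t,x,p)$ is the unique equilibrium of the static game with costs $\ell^i+p^i\cdot b^i$. Define
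\begin{gather*}
H^i(t,x,p)=\ell^i(t,x,\hat u)+p^i\cdot b^i(\hat u),\\
\Lop=f\cdot\nabla+\tfrac12\mathrm{Tr}(gg^\top\nabla^2),\qquad X_k=g_k\cdot\nabla ,
\end{gather*}
where $g_k$ is the $k$th column of $g$. With $XJ=(X_1J,\dots,X_mJ)$, the HJB system for the vector $J$ of value functions is
\begin{equation}\label{eq:hjb}
\partial_tJ+\Lop J+H(t,x,XJ)+C=0 ,
\end{equation}
with $J(T,\cdot)=\Psi$. For \eqref{eq:TT} this is the system of \cite[Lem.~1]{TT}. The next assumption is used only to prove necessity.

\begin{ass}\label{ass:noise}
The matrix $g(x)$ has rank $m$ everywhere. Every smooth $\phi(t,x)$ with $X_1\phi=\dots=X_m\phi=0$ and $(\partial_t+\Lop)\phi=0$ is constant.
\end{ass}

The second requirement follows from the first when $m=n$. It also follows from H\"ormander's condition. Indeed, if $\Lop=X_0+\frac12\sum_kX_k^2$, then $\phi$ is annihilated by $\partial_t+X_0$, by the $X_k$ and by all their brackets.

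\begin{defn}[Linear Solvability]\label{def:ls}
Let $O\subset\R^N$ be an open ball, and let $\Phi:[0,T]\times\R^n\times O\to\R^d$ be smooth with injective Jacobian $\Phi_J$. We say that $\Phi$ \emph{linearizes} \eqref{eq:hjb} for a smooth $C$ if there is a $d\times d$ matrix $\mathcal M_C$ of linear differential operators in $x$, of order at most two and with smooth coefficients, with the following property. Whenever a smooth $O$-valued $J$ satisfies \eqref{eq:hjb} at a point, $Z=\Phi(t,x,J)$ satisfies $\partial_tZ+\mathcal M_CZ=0$ at that point.

The game is \emph{linearly solvable} if one $\Phi$ with $d=N$ linearizes \eqref{eq:hjb} for every $C$. It is \emph{weakly linearly solvable} if some $\Phi$, with any $d$, does so for at least one $C$.
\end{defn}

\begin{prob}
Characterize the linearly solvable games, and determine when their linear equations yield a Nash equilibrium.
\end{prob}

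\section{Main Results}\label{sec:main}

By an \emph{algebra} we mean a real commutative associative algebra with a unit $\un$. Let $\A=(\R^N,\circ)$ be an algebra structure on the space of value vectors. For $p,q\in\R^{N\times m}$ put
\[
p\bullet q=\sum_{k=1}^mp_k\circ q_k\in\R^N .
\]
For $b\in\R^m$, $pb$ is the usual matrix-vector product. For $y\in\R^N$, $y\circ p$ is taken column by column.

\begin{defn}[Algebra-Valued Cole-Hopf Transformation]
With $\Exp(y)=\un+y+\frac1{2!}\,y\circ y+\cdots$, set $Z=\Exp(-J)$.
\end{defn}

Since $\circ$ is commutative and associative, $\Exp(y+z)=\Exp(y)\circ\Exp(z)$. Hence $\Exp(y)$ is invertible, and the derivative of $\Exp$ at $y$ is multiplication by $\Exp(y)$.

\begin{thm}[Classification]\label{thm:main}
Under Assumptions \ref{ass:cost} and \ref{ass:noise} the following are equivalent.

(a) The game is linearly solvable.

(b) There are an algebra $\A=(\R^N,\circ)$, independent of $(t,x)$, and smooth $\bar W(t,x)\in\R^{N\times m}$ and $h(t,x)\in\R^N$ such that
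\begin{equation}\label{eq:H}
H=h+\bar W\bullet p-\tfrac12\,p\bullet p .
\end{equation}

(c) There are $\A,\bar W,h$ of this kind and a smooth $W(t,x,u)\in\R^{N\times m}$ such that, for all $i$ and $k$,
\begin{gather}
\ell^i=\big[(W-\bar W)b^i-\tfrac12W\bullet W+\tfrac12\bar W\bullet\bar W+h\big]^i,\label{eq:L}\\
\big[(\partial_{u^i_k}W)\,b^i-(\partial_{u^i_k}W)\bullet W\big]^i=0.\label{eq:E}
\end{gather}

If $\rho$ is nonsingular and the costs are regular at every point, these conditions are also equivalent to weak linear solvability.

When they hold, $\A$ is determined by the game, and $J$ solves \eqref{eq:hjb} if and only if $Z=\Exp(-J)$ solves
\begin{equation}\label{eq:lin}
\partial_tZ+\Lop Z+\bar W\bullet XZ-(C+h)\circ Z=0 .
\end{equation}
The operators $\mathcal M_C$ in (a) can all be chosen diagonal if and only if $\A$ is isomorphic to $\R^N$ with the componentwise product.
\end{thm}

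\begin{proof}
\textit{Step 1: (b) is equivalent to (c).}
Assume (c). Differentiating \eqref{eq:L} in $u^i$ and using \eqref{eq:E} gives $\hat p=\bar W-W$. Therefore $H=h-\frac12W\bullet W+\frac12\bar W\bullet\bar W$ at $W=\bar W-p$, which is \eqref{eq:H}. Conversely, assume (b) and put $W=\bar W-\hat p$. The identity $\ell^i=H^i(\hat p)-\hat p^i\cdot b^i$ is then \eqref{eq:L}, and its derivative in $u^i_k$ is \eqref{eq:E}.

\textit{Step 2: (b) implies (a).}
Let $Z=\Exp(-J)$ and $p=XJ$. Then $XZ=-Z\circ p$ and
\[
(\partial_t+\Lop)Z=-Z\circ\big((\partial_t+\Lop)J-\tfrac12\,p\bullet p\big).
\]
So the left side of \eqref{eq:lin} is the left side of \eqref{eq:hjb} multiplied by the invertible element $-Z$.

\textit{Step 3: A linearization defines an associative product.}
Let $\Phi$, with any $d$, linearize \eqref{eq:hjb} for one $C$. Adding a constant to $J$ preserves \eqref{eq:hjb}, so we may center $O$ at $0$. Put $F=\Phi_J$ and $\mathcal K=\mathcal M_C-\Lop$. At a given point, $J\in O$ and its spatial derivatives can be prescribed freely, and $\partial_tJ$ can then be chosen so that \eqref{eq:hjb} holds. By the chain rule, for all such data,
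\begin{multline}\label{eq:chain}
F(H(p)+C)=\tfrac12\sum_k\Phi_{JJ}(p_k,p_k)+\sum_k(X_kF)p_k\\
+(\partial_t+\Lop)\Phi+\mathcal KZ .
\end{multline}
Here $p=XJ$, and derivatives of $\Phi$ and $F$ in $(t,x)$ are taken at fixed $J$. Since $g$ has rank $m$, the matrix $p$ is arbitrary.

Let $A^{rs}=A^{sr}$ be the second-order coefficients of $\mathcal K$. Second derivatives of $J$ enter \eqref{eq:chain} only through $\sum A^{rs}F\partial_{rs}J$. Thus $A^{rs}F=0$ for every $J\in O$, and hence also $A^{rs}\Phi_{JJ}=0$. It follows that $\mathcal KZ$ is affine in $\nabla J$.

Let $\Phi_0,F_0$ be the values at $J=0$, and let $F_0^+=(F_0^\top F_0)^{-1}F_0^\top$. Define a commutative product, so far depending on $(t,x)$, by
\[
y\circ z=\Gamma_yz:=-F_0^+\,\Phi_{JJ}(t,x,0)(y,z).
\]
Applying $F_0^+$ to \eqref{eq:chain} at $J=0$ gives
\begin{equation}\label{eq:HB}
H=h+\sum_kB_kp_k-\tfrac12\,p\bullet p
\end{equation}
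with a smooth vector $h(t,x)$ and smooth matrices $B_k(t,x)$. In particular, $H$ determines the product. For general $J$, the quadratic terms of \eqref{eq:chain} give $\Phi_{JJ}(y,z)=-F(y\circ z)$. Writing $\partial_y$ for the $J$-derivative in direction $y$, this reads
\begin{equation}\label{eq:dF}
\partial_yF=-F\Gamma_y .
\end{equation}
Since $\partial_y\partial_zF=\partial_z\partial_yF$ and $F$ is injective, $\Gamma_y\Gamma_z=\Gamma_z\Gamma_y$. For a commutative product this is associativity. Integrating \eqref{eq:dF} along rays gives $F=F_0\exp(-\Gamma_J)$.

\textit{Step 4: Dependence of the product on $(t,x)$.}
By Step 3, $\Phi=\Phi_0+F_0\tilde\Phi$, where $\tilde\Phi$ takes values in $\R^N$ and has Jacobian $\tilde F=\exp(-\Gamma_J)$. Substitute $Z=\Phi_0+F_0\tilde Z$ into the linear system and multiply by $F_0^+$. The result has the form
\[
\partial_t\tilde Z+(\Lop+\tilde{\mathcal K})\tilde Z+r(t,x)=0 .
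\]
So \eqref{eq:chain} holds for $\tilde\Phi$ and $\tilde{\mathcal K}$, with $r$ added on the right. As $\tilde F$ is invertible, $\tilde{\mathcal K}$ has no second-order part. Comparison with \eqref{eq:HB} at $J=0$ gives $\tilde{\mathcal K}=\sum_kB_kX_k+V$ for a matrix $V(t,x)$. Put $\mathcal D=\partial_t+\Lop+\sum_kB_kX_k$. The terms of degree one and zero in $p$ are
\[
\tilde FB_k=X_k\tilde F+B_k\tilde F,\quad
\tilde F(h+C)=(\mathcal D+V)\tilde\Phi+r .
\]
The $J$-derivative of the second identity is $(\mathcal D+V)\tilde F+\tilde F\Gamma_{h+C}=0$. At $J=0$ it gives $V=-\Gamma_{h+C}$. This matrix commutes with $\tilde F$, so $\mathcal D\tilde F=0$. Differentiating this equation and the first identity at $J=0$, we obtain for every constant $y$
\begin{equation}\label{eq:var}
X_k\Gamma_y=\Gamma_yB_k-B_k\Gamma_y,\qquad \mathcal D\Gamma_y=0 .
\end{equation}

\textit{Step 5: The product has a unit.}
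Fix $(t,x)$. First assume (a). Subtract \eqref{eq:chain} for $C=0$ from \eqref{eq:chain} for a constant $C=c$. This gives $(\mathcal M_c-\mathcal M_0)Z=Fc$. The right side contains no derivatives of $J$, and $F$ is invertible. Hence $\mathcal M_c-\mathcal M_0$ is multiplication by a matrix $V_c$, and $V_c\Phi=Fc$. By \eqref{eq:dF}, the $J$-derivative of this identity at $0$ yields
\begin{equation}\label{eq:Vc}
V_c=-F_0\Gamma_cF_0^{-1}.
\end{equation}
Now $V_c\Phi_0=F_0c$ says that $c\circ(-F_0^{-1}\Phi_0)=c$ for all $c$, so there is a unit.

Next assume only weak linear solvability, with $\rho$ nonsingular and regular costs. Differentiate $H^i(\hat p(u))=\ell^i(u)+\hat p^i(u)\cdot b^i(u)$ by $\partial=\partial_{u^i_k}$. By \eqref{eq:HB},
\[
\Big[\sum_{l=1}^mB_l\,\partial\hat p_l-\hat p\bullet\partial\hat p\Big]^i=-\big(\nabla^2_{u^iu^i}\ell^i\;b^i\big)_k .
\]
Let $\mathcal I=\{y:\Gamma_y=0\}$, and consider those $u$ for which all columns of $\hat p(u)$ lie in $\mathcal I$. On this set the left side is bounded, by \eqref{eq:reg}. So every $b^i(u)$ is bounded there, and so is $u$, since $\rho$ is nonsingular. As $\hat p$ is continuous and onto, the subspace $\mathcal I$ is bounded, that is, $\mathcal I=0$.

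Choose an idempotent $\un$, possibly zero, for which $\Gamma_\un$ has maximal rank. The ideal $\mathcal B=\ker\Gamma_\un$ has no nonzero idempotent, since adding one to $\un$ would raise the rank. A finite-dimensional associative product without nonzero idempotents is nilpotent \cite{Albert}. If $\mathcal B\ne0$, its last nonzero power annihilates both $\mathcal B$ and the range of $\Gamma_\un$, and so lies in $\mathcal I$. Hence $\mathcal B=0$, and $\un$ is a unit.

\textit{Step 6: Conclusion.}
The first equation of \eqref{eq:var} reads
\[
X_k(y\circ z)=y\circ B_kz-B_k(y\circ z).
\]
Exchanging $y$ and $z$ shows that $y\circ B_kz=z\circ B_ky$ at every point. Taking $y=\un$ gives $B_k=\Gamma_{\bar W_k}$ with $\bar W_k=B_k\un$. Then \eqref{eq:var} becomes $X_k\Gamma_y=0$ and $(\partial_t+\Lop)\Gamma_y=0$. By Assumption~\ref{ass:noise} the product is constant, and \eqref{eq:HB} is \eqref{eq:H}.

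Finally, suppose that all $\mathcal M_C$ are diagonal. By \eqref{eq:Vc}, $c\mapsto F_0\Gamma_cF_0^{-1}$ embeds $\A$ in the algebra of diagonal matrices, which also has dimension $N$. Conversely, if $\A\cong\R^N$, the isomorphism splits \eqref{eq:lin} into $N$ scalar equations.
\end{proof}

\begin{rem}[Log-Likelihood Form]
For an $\R^{N\times m}$-valued process $W$ define
\begin{equation}\label{eq:Lambda}
\Lambda_t(W)=\int_0^tW\,dv-\frac12\int_0^tW\bullet W\,ds .
\end{equation}
This is Girsanov's log-density, computed in $\A$. Under \eqref{eq:L} with $h=0$, the expected control cost of player $i$ is $\E_{P^i}[\Lambda_T(W)-\Lambda_T(\bar W)]^i$ whenever $W$ and $\bar W$ are square integrable under $P^i$. In this sense the control costs in Theorem~\ref{thm:main} are cross-log-likelihoods, with nominal input $\bar W$.
\end{rem}

It remains to see which algebras are compatible with the constraint \eqref{eq:E}. Call a nonsingular matrix $\alpha$ with positive diagonal a \emph{frame} of $\A$ if its columns $a_1,\dots,a_N$ satisfy
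\begin{equation}\label{eq:frame}
[a_i\circ a_j]^i=\alpha_{ii}\,\rho_{ij}\qquad\text{for all }i,j .
\end{equation}
For $W=\alpha u$, condition \eqref{eq:E} is exactly \eqref{eq:frame}. Thus any frame, with any $\bar W$ and $h$, defines a linearly solvable game through \eqref{eq:L}. Assumption~\ref{ass:cost} holds because $\hat p=\bar W-\alpha u$.

\begin{rem}[The Theorem of Tomar and Tanaka]\label{rem:TT}
Let $\rho=I$ and let $\alpha$ be as in \eqref{eq:TT}. Define $a_i\circ a_j=\delta_{ij}a_i$. Then $\alpha$ is a frame, and \eqref{eq:L} with $\bar W=\alpha\bar u$ and $h=0$ is \eqref{eq:TT}. Moreover $\Exp(-J)=\sum_j\exp(-[\alpha^{-1}J]^j)\,a_j$. The components of \eqref{eq:lin} in the basis $(a_j)$ are the equations of \cite[Thm.~2]{TT}. Steps 1 and 2 do not use Assumption~\ref{ass:noise}, so that theorem is a special case.
\end{rem}

\begin{thm}[Realization by Games]\label{thm:games}
\leavevmode

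(i) In the team model, let Assumptions \ref{ass:cost} and \ref{ass:noise} hold and let
\[
\ell^i=\tfrac12\sum_{j,l}q^i_{jl}(t,x)\,u^j\cdot u^l+(\text{terms affine in }u),
\]
with scalar weights $q^i_{jl}=q^i_{lj}$. Suppose that $q^i_{jl}=0$ whenever $i,j,l$ are distinct, which is no restriction if $N=2$. Then the game is weakly linearly solvable if and only if it has the form \eqref{eq:TT} with constant $\alpha$, up to terms independent of $u$.

(ii) In the team model with $N\ge3$, every $N$-dimensional algebra is isomorphic to the algebra of a linearly solvable game.

(iii) In the shared-state model with any $N$, the same holds for every $N$-dimensional algebra with a linear functional $\tau$ for which the form $\tau(y\circ z)$ is nondegenerate. In particular, it holds for $\R^N$.

In (ii) and (iii) the control costs can be taken to be quadratic forms with constant scalar weights.
\end{thm}

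\begin{proof}
\textit{(i).} Sufficiency is Remark~\ref{rem:TT}. For necessity, Theorem~\ref{thm:main} gives (c) with $W=\bar W-\hat p=\alpha u+W^0(t,x)$, where $\alpha_{ij}=q^i_{ij}(t,x)$. By Assumption~\ref{ass:cost}, $\alpha$ is nonsingular with positive diagonal. The part of \eqref{eq:E} linear in $u$ is \eqref{eq:frame}, which now says
\[
[a_i\circ y]^i=\alpha_{ii}[\alpha^{-1}y]^i\quad\text{for all }y .
\]
The constant part of \eqref{eq:E} is $[a_i\circ W^0_k]^i=0$, so $W^0=0$. Taking $y=\un$ gives $\un=\sum_ja_j$.

Let $j\ne l$. Coordinates $j$ and $l$ of $a_j\circ a_l$ vanish by \eqref{eq:frame}. By \eqref{eq:L}, any other coordinate $i$ equals $-q^i_{jl}=0$. So $a_j\circ a_l=0$, and $a_j\circ a_j=a_j\circ\un=a_j$. Thus $\A\cong\R^N$. This algebra has finitely many idempotents, so the continuous functions $a_j(t,x)$ are constant. With $\bar u=\alpha^{-1}\bar W$, \eqref{eq:L} is \eqref{eq:TT} plus $h^i$.

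For (ii) and (iii), let $\mathcal B$ be the given algebra. It suffices to find a basis $(a_i)$ of $\mathcal B$ and a basis $(\lambda_i)$ of its dual with
\begin{equation}\label{eq:abs}
\lambda_i(a_i)=1,\qquad\lambda_i(a_i\circ a_j)=\rho_{ij}.
\end{equation}
Indeed, if we identify $\mathcal B$ with $\R^N$ through $(\lambda_1,\dots,\lambda_N)$, then $\alpha_{ij}=\lambda_i(a_j)$ is a frame. We take $\bar W=0$ and $h=0$.

\textit{(ii).} Choose $n_1,\dots,n_N$ with sum zero that span a complement of $\R\un$. For small $\varepsilon>0$, the elements $a_i=(\un+\varepsilon n_i)/N$ are invertible, form a basis, and sum to $\un$. The dual basis $(a_i^*)$ has norm $O(1/\varepsilon)$. Define
\[
\lambda_i(y)=a_i^*(a_i^{-1}\circ y).
\]
Then \eqref{eq:abs} holds with $\rho=I$. To prove independence of the $\lambda_i$, note that $a_i^{-1}\circ a_j=\un+N(a_j-a_i)+O(\varepsilon^2)$. Hence
\[
\lambda_i(a_j)=N\delta_{ij}-(N-1)+O(\varepsilon).
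\]
The limiting matrix has eigenvalues $N$ and $N(2-N)$. It is nonsingular for $N\ge3$, so the $\lambda_i$ are independent for small $\varepsilon$.

\textit{(iii).} Nondegeneracy is an open condition, so after perturbing and scaling $\tau$ we may assume $\tau(\un)=1$. Choose $n_1,\dots,n_N$ with sum zero that span $\ker\tau$. For small $\varepsilon>0$ put
\[
a_i=\un+\varepsilon n_i,\qquad\lambda_i(y)=\tau(a_i^{-1}\circ y).
\]
The $a_i$ form a basis, and \eqref{eq:abs} holds with $\rho_{ij}\equiv1$. We have $a_i^{-1}=\un-\varepsilon n_i+O(\varepsilon^2)$, so the coordinates of these elements in the basis $(\un-\varepsilon n_i)$ form a matrix $I+O(\varepsilon)$. Thus the $a_i^{-1}$ are independent. By nondegeneracy, so are the $\lambda_i$.
\end{proof}

\begin{rem}
By (i), a matrix $\alpha$ in \eqref{eq:TT} that varies with $t$ or $x$ rules out even weak linear solvability. By (ii) and Theorem~\ref{thm:main}, for $N\ge3$ there are games with the dynamics of \cite{TT} whose HJB systems can be linearized but not decoupled.
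\end{rem}

\section{Equilibrium Recovery and Computation}\label{sec:path}

A solution of \eqref{eq:lin} need not stay in the range of $\Exp$, so linearization alone does not produce an equilibrium. In this section we assume that $H$ has the form \eqref{eq:H} and that the control costs are uniformly regular. Then $\hat p$ and $\hat u$ have linear growth and $H$ has quadratic growth, uniformly in $(t,x)$. In particular, $h$ and $\bar W$ are bounded. We absorb $h$ into $\xi$ and set $h=0$. The path cost $\xi$ may be any bounded $\F_T$-measurable vector. This allows path dependence, but it excludes the unbounded costs permitted in the Feynman-Kac formula of \cite{TT}.

A progressively measurable process $u$ is \emph{admissible}, or BMO, if $\E_R[\int_\sigma^T|u_t|^2dt\mid\F_\sigma]$ is bounded uniformly over stopping times $\sigma$. In that case $\int_0^T|u|^2dt$ has all moments, and the stochastic exponential of $\int b^i(u)\cdot dv$ is a martingale bounded in $L^q(R)$ for some $q>1$ \cite[Chs.~2--3]{Kaz}. This exponential defines $P^i$. By H\"older's inequality, a variable with all moments under $R$ has all moments under $P^i$. The \emph{Nash gap} of an admissible profile is
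\[
\gap^i(u)=\mathcal J^i(u)-\inf_{\tilde u^i\text{ admissible}}\mathcal J^i(\tilde u^i,u^{-i}),
\]
and $u$ is a \emph{Nash equilibrium} if all gaps vanish.

\subsection{Path Integral Representation}

The first assertion below is a form of the familiar correspondence between equilibria and backward SDEs; see, e.g., \cite{FdR,Wang}.

\begin{lem}\label{lem:gap}
For an admissible profile $u$, let $p_t=\hat p(t,x_t,u_t)$ and
\[
G=\xi+\int_0^TH(t,x_t,p_t)\,dt-\int_0^Tp_t\,dv_t .
\]
Then $u$ is a Nash equilibrium if and only if $G$ is almost surely constant, and in that case $G=\mathcal J(u)$. In general,
\begin{equation}\label{eq:gap}
\gap^i(u)\le\kappa^{-1}\log\E_{P^i}\exp\!\big(-\kappa(G^i-\E_{P^i}G^i)\big).
\end{equation}
\end{lem}

\begin{proof}
The process $p$ is admissible, so $G$ has all moments. Let player $i$ switch to $u^i+\delta$, and let $\tilde P$ be its new measure. Under $\tilde P$ the drift of $v$ is $b^i+\delta$. Since $H^i=\ell^i(u)+p^i\cdot b^i$, we get
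\begin{gather*}
\mathcal J^i(u^i+\delta,u^{-i})=\E_{\tilde P}\Big[G^i+\int_0^TD_t\,dt\Big],\\
D=\ell^i(u^i+\delta,u^{-i})-\ell^i(u)-\nabla_{u^i}\ell^i(u)\cdot\delta .
\end{gather*}
In particular $\mathcal J^i(u)=\E_{P^i}G^i$. By \eqref{eq:reg}, $\frac1{2\kappa}|\delta|^2\le D\le\frac\kappa2|\delta|^2$. Also $\frac12\E_{\tilde P}\int|\delta|^2dt=\mathrm{KL}(\tilde P\|P^i)$. The Gibbs inequality
\[
\E_{\tilde P}G^i+\kappa^{-1}\mathrm{KL}(\tilde P\|P^i)\ge-\kappa^{-1}\log\E_{P^i}\exp(-\kappa G^i)
\]
now gives \eqref{eq:gap}. So $u$ is an equilibrium if $G$ is constant.

Conversely, let $u$ be an equilibrium, and take $\delta=s\eta$ with $\eta$ bounded. The density $d\tilde P/dP^i$ is differentiable in $L^2(P^i)$ at $s=0$, with derivative $\int\eta\cdot dw^i$, and $D=O(s^2)$. Hence $\E_{P^i}[G^i\int_0^T\eta\cdot dw^i]=0$ for every bounded $\eta$. The martingale representation property is preserved by an equivalent change of measure \cite[Thm.~III.5.24]{JS}. These integrals are therefore dense among the centered variables in $L^2(P^i)$, and $G^i$ is constant.
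\end{proof}

Every finite-dimensional algebra is a product of local algebras \cite[Thm.~8.7]{AM}, each with residue field $\R$ or $\mathbb C$. Call $\A$ \emph{real} if it has no homomorphism onto $\mathbb C$. Each factor is then $\R\un_r\oplus\mathfrak n_r$, with $\un_r$ its unit and $\mathfrak n_r$ a nilpotent ideal. The coefficient $\chi_r(y)$ of $\un_r$ is a homomorphism $\A\to\R$. The set
\[
\A_+=\{y:\chi_r(y)>0\text{ for all }r\}
\]
is open and convex, and $\Exp$ is a diffeomorphism of $\A$ onto $\A_+$. On each factor its inverse is the finite sum $\Log(s(\un_r+\nu))=(\log s)\un_r+\nu-\frac12\nu\circ\nu+\cdots$, for $s>0$ and $\nu\in\mathfrak n_r$.

\begin{thm}[Existence and Uniqueness]\label{thm:path}
Let \eqref{eq:H} hold with $h=0$ and uniformly regular control costs. For bounded $\xi$ define
\begin{equation}\label{eq:Y}
Y_t=\E_R\big[\Exp\big(\Lambda_T(\bar W)-\xi\big)\,\big|\,\F_t\big].
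\end{equation}

(i) There is at most one admissible Nash equilibrium. If $u^*$ is one, then $Y_t$ is invertible, $\Exp(-\mathcal J(u^*))=Y_0$, and
\begin{equation}\label{eq:ustar}
u^*_t=\hat u(t,x_t,\bar W_t-W_t),\ \text{ where }\ dY=Y\circ W\,dv .
\end{equation}

(ii) An admissible Nash equilibrium exists for every bounded $\xi$ if and only if $\A$ is real.
\end{thm}

\begin{proof}
With $W=\bar W-p$, \eqref{eq:H} and \eqref{eq:Lambda} give
\begin{equation}\label{eq:GL}
\int_0^tH\,ds-\int_0^tp\,dv=\Lambda_t(W)-\Lambda_t(\bar W).
\end{equation}
By It\^o's formula, $E=\Exp\Lambda(W)$ satisfies $dE=E\circ W\,dv$. In particular, $\bar E=\Exp\Lambda(\bar W)$ solves a linear SDE with bounded coefficients. So $\bar E$ is a martingale, $\sup_t|\bar E_t|$ is integrable, and $\E_R[|\bar E_t^{-1}\circ\bar E_T|\mid\F_t]$ is uniformly bounded.

\textit{Step 1: Uniqueness.}
Let $u^*$ be an equilibrium with cost vector $y$, and put $J_t=y-\int_0^tH\,ds+\int_0^tp\,dv$. By Lemma~\ref{lem:gap}, $J_T=\xi$. Thus $J_t=\E_R[\xi+\int_t^TH\,ds\mid\F_t]$, which is bounded because $p$ is admissible. By \eqref{eq:GL},
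\[
\Exp(-y)\circ\Exp\Lambda_t(W)=\Exp(-J_t)\circ\bar E_t .
\]
The left side is a local martingale, and the right side is dominated by an integrable variable. So both equal $Y_t$. This proves \eqref{eq:ustar}, which determines $u^*$, and hence (i).

\textit{Step 2: Existence for real algebras.}
The process
\[
\zeta_t=\bar E_t^{-1}\circ Y_t=\E_R[\Exp(-\xi)\circ\bar E_t^{-1}\circ\bar E_T\mid\F_t]
\]
is bounded. Each $\chi_r(\bar E)$ is a positive martingale, so $\chi_r(\zeta_t)\ge\exp(-\|\chi_r(\xi)\|_\infty)$. Therefore $\zeta$ stays in a compact subset of $\A_+$, $\zeta^{-1}$ is bounded, and $Y_t\in\A_+$. Martingale representation now defines $W$ through $dY=Y\circ W\,dv$.

Put $p=\bar W-W$ and $Q=-\zeta\circ p$. It\^o's formula gives $d\zeta=Q\,dv-\bar W\bullet Q\,dt$. The drift of the bounded process $|\zeta|^2$ is thus at least $\frac12|Q|^2$ minus a constant. Localizing and taking conditional expectations shows that $Q$ is admissible. Hence so are $p$ and $u^*=\hat u(t,x_t,p_t)$.

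It\^o's formula also gives $\Log Y_T=\Log Y_0+\Lambda_T(W)$, while $\Log Y_T=\Lambda_T(\bar W)-\xi$. By \eqref{eq:GL}, $G=-\Log Y_0$ is constant. So $u^*$ is an equilibrium by Lemma~\ref{lem:gap}.

\textit{Step 3: Nonexistence otherwise.}
Let $\chi$ be a homomorphism of $\A$ onto $\mathbb C$, and choose $y$ with $\chi(y)=\mathrm i$. The finite measure $|\chi(\bar E_T)|\,dR$ has no atoms, so some event $B$ carries half its mass. Choose a measurable $\theta\in[0,2\pi)$ with
\[
e^{-\mathrm i\theta}\chi(\bar E_T)=|\chi(\bar E_T)|\,(\mathbf 1_B-\mathbf 1_{B^c}).
\]
For $\xi=\theta y$ we get $\chi(Y_0)=0$. So $Y_0$ is not invertible, and by (i) there is no equilibrium.
\end{proof}

\begin{rem}[Feedback Form]
Let $\A$ be real, let $\xi$ be given by \eqref{eq:markov} with bounded $C$ and $\Psi$, and let $Z$ be a bounded classical solution of \eqref{eq:lin} with $Z(T,\cdot)=\Exp(-\Psi)$. It\^o's formula gives $Y_t=\bar E_t\circ\Exp(-\int_0^tC\,ds)\circ Z(t,x_t)$. So the equilibrium is the state feedback $u^*=\hat u(t,x,-Z^{-1}\circ XZ)$.
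\end{rem}

\subsection{Monte Carlo Sampling}

It is argued in \cite{TT} that sampling avoids the curse of dimensionality. We prove a quantitative statement of this kind for all real algebras. Let $g$ be constant. For an input path $\omega$, let $x_s$ solve $x_s=x+\int_t^sf(x_r)\,dr+g(\omega_s-\omega_t)$, and put
\[
S(t,x,\omega)=\int_t^TC(s,x_s)\,ds+\Psi(x_T).
\]
Draw independent Wiener paths $\omega^1,\dots,\omega^M$ once, and define
\begin{gather*}
Z^M(t,x)=\frac1M\sum_{l=1}^M\Exp\big(-S(t,x,\omega^l)\big),\\
p^M=-(Z^M)^{-1}\circ XZ^M,\qquad u^M=\hat u(t,x,p^M).
\end{gather*}

\begin{thm}[Dimension-Free Nash Gap]\label{thm:mc}
Let \eqref{eq:H} hold with $\A$ real, $\bar W=0$, $h=0$ and uniformly regular control costs. Let $g$ be constant and $\xi$ be given by \eqref{eq:markov}. Suppose that $f,C,\Psi$ are smooth with bounded derivatives of all positive orders, and that $\|g\|$, $\|\nabla f\|$, $|C|$, $|\Psi|$, $\|\nabla C\|$, $\|\nabla\Psi\|$ are at most $L$. Then
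\[
\E\Big[\max_i\gap^i(u^M)\Big]\le\frac KM ,
\]
where $\E$ averages over the samples. The constant $K$ depends only on $\A,\rho,\kappa,L,T$, and not on $n$ or $m$.
\end{thm}

\begin{proof}
We write $K$ for any constant with the stated dependence. Gronwall's inequality gives $\|\partial x_s/\partial x\|\le e^{LT}$, so $|S|+|XS|\le K$. Let $Z=\E Z^M$. Then $XZ=\E XZ^M$. By Kolmogorov's backward equation for the state and the accumulated cost, $Z$ is a classical solution of \eqref{eq:lin}.

Both $Z$ and $Z^M$ lie in the convex hull of $\{\Exp(y):|y|\le K\}$. This is a compact subset of $\A_+$, on which inversion is bounded and Lipschitz. With $p=-Z^{-1}\circ XZ$ we therefore have $|p|+|p^M|\le K$ and
\[
|p^M-p|\le K\big(|Z^M-Z|+|XZ^M-XZ|\big).
\]
The mean of $M$ independent centered vectors of norm at most $c$ has fourth moment at most $3c^4/M^2$, in any dimension. So $\E|p^M-p|^4\le K/M^2$ at every $(t,x)$.

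By Step 2 of the proof of Theorem~\ref{thm:main}, $J=-\Log Z$ solves \eqref{eq:hjb}, with $XJ=p$. By It\^o's formula, the vector $G$ of Lemma~\ref{lem:gap} for the bounded profile $u^M$ equals $J(0,x_0)+\Delta$, where
\[
\Delta=\int_0^T\big(H(p^M)-H(p)\big)dt-\int_0^T(p^M-p)\,dv .
\]
Let $\|\cdot\|_4$ be the norm of $L^4(R)$. Under $R$ the state is independent of the samples. The Burkholder-Davis-Gundy inequality, applied to each coordinate, and Fubini's theorem give $\E\|\Delta\|_4^4\le K/M^2$.

Now fix the samples. All integrands above and the drifts $b^i(u^M)$ are bounded by $K$. So each moment of $dP^i/dR$ and of $e^{|\Delta|}$ under $R$ is bounded by a constant of the same kind. Put $\bar\Delta=\Delta^i-\E_{P^i}\Delta^i$, so that $\|\bar\Delta\|_4\le K\|\Delta\|_4$. Using \eqref{eq:gap}, the inequalities $\log s\le s-1$ and $e^{-s}-1+s\le\frac12s^2e^{|s|}$, and the Cauchy-Schwarz inequality, we obtain
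\[
\gap^i(u^M)\le\tfrac\kappa2\,\E_{P^i}\big[\bar\Delta^2e^{\kappa|\bar\Delta|}\big]\le K\|\Delta\|_4^2 .
\]
Averaging over the samples completes the proof.
\end{proof}

The bound counts continuous-time paths and does not include time-discretization error. Its constant can grow rapidly with $L$ and $T$.

\section{Examples}\label{sec:ex}

Both examples have $\bar W=0$ and $h=0$, and neither has the form \eqref{eq:TT}.

\subsection{Two Players Steering One State}

In the shared-state model, let
\[
\ell^1=\ell^2=\tfrac12|u^1|^2+\gamma\,u^1\cdot u^2+\tfrac12|u^2|^2,\qquad\gamma\ne\pm1,
\]
and let the two path costs be unrelated. The frame is $a_1=(1,\gamma)$, $a_2=(\gamma,1)$, with
\begin{gather*}
a_1\circ a_1=(1,2\gamma-1),\qquad a_2\circ a_2=(2\gamma-1,1),\\
a_1\circ a_2=(1,1).
\end{gather*}
One checks on these products that the two independent functionals
\[
\chi_\pm(y)=\frac{y^1+y^2}{1+\gamma}\pm\frac{y^1-y^2}{\sqrt{\gamma^2-1}}
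\]
are multiplicative. For $|\gamma|>1$ the algebra is therefore $\R^2$. Every bounded $\xi$ has a unique admissible equilibrium, whose costs are given by two ordinary path integrals:
\[
\chi_\pm(\mathcal J)=-\log\E_R\exp(-\chi_\pm(\xi)).
\]
For $|\gamma|<1$ the algebra is $\mathbb C$. Take $x=v$ scalar, $C=0$ and $\Psi^1=-\Psi^2=\pi\sqrt{1-\gamma^2}\,\mathsf N(x/\sqrt T)$, where $\mathsf N$ is the standard normal distribution function. Then $\exp(-\chi_+(\xi))$ is uniform on the unit circle, so $\chi_+(Y_0)=0$. This game is linearly solvable but has no admissible equilibrium.

\subsection{Three Teams Without Decoupling}

In the team model with $N=3$, let $s^i=\sum_{j\ne i}u^j$ and
\[
\ell^i=\tfrac12|u^i|^2-2\,u^i\cdot s^i+\tfrac12|s^i|^2 .
\]
The matrix $\alpha_{ij}=3\delta_{ij}-2$ is a frame for the product
\[
y\circ z=\chi(y)z+\chi(z)y-\chi(y)\chi(z)\un ,
\]
where $\chi(y)=-\frac19\sum_iy^i$ and $\un=-(3,3,3)$. The kernel of $\chi$ squares to zero. So the algebra is real and is not isomorphic to $\R^3$. For bounded $\xi$, put $\Sigma=\sum_i\xi^i$. The costs of the unique admissible equilibrium satisfy
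\begin{gather*}
\sum_i\mathcal J^i=9\log\E_R\,e^{\Sigma/9},\\
\mathcal J^i-\mathcal J^j=\frac{\E_R[(\xi^i-\xi^j)\,e^{\Sigma/9}]}{\E_R[e^{\Sigma/9}]}.
\end{gather*}

\section{Conclusion}

Under the nondegeneracy assumptions of Section~\ref{sec:form}, a drift-controlled game is linearly solvable exactly when its control costs are cross-log-likelihoods over a commutative algebra. The class contains the games of \cite{TT}, shared-state games for every number of players, and team games over every algebra of dimension at least three. For bounded path costs and uniformly regular control costs, the algebra also decides whether an admissible equilibrium always exists. We have not determined whether \eqref{eq:E} admits control costs that satisfy Assumption~\ref{ass:cost} and are not quadratic.

\end{document}
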